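# Does Test-Time Recovery Need Contraction? Sharp Rates for Flow-Matching Critics

Claude

*Autonomous unpublished manuscript*

**Abstract:** A flow-matching critic computes a scalar Q-value by $K$ Euler steps along a learned velocity field. Agrawalla, Nauman and Kumar proved that velocity errors are damped by a factor $O(K^{-c})$, with $c<1$, if the field contracts at every point of a cone and points inward at its boundary. We show that the training loss can replace both assumptions. For a field with Lipschitz constant $L/(1-t)$, $L>1$, and loss at most $1/K$, the factor is $O(K^{-(1+2L-L^2)/(2L)})$ for most initial noise values. This rate is optimal, so recovery is guaranteed exactly when $L<1+\sqrt2$. Adding one small random constant to the velocity removes the threshold and gives the optimal rate $O(\log K/K)$ for every $L$. We determine both rates, up to constants, for all values of $K$ and of the loss. The method also gives a high-probability extension proposed in the earlier work, and a convergence rate for its feature-reweighting mechanism.

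## 1 Introduction

Flow-matching critics such as `floq` [1] estimate a Q-value by integrating a velocity field from a noise sample. Agrawalla, Nauman and Kumar [2] attribute part of their success to *test-time recovery* (TTR), the tendency of later integration steps to repair earlier errors. Their main result on TTR [2, Theorem D.4] bounds the ratio $\beta_K$ of output error to velocity error by $O(K^{-c})$. It assumes a Lipschitz bound $L/(1-t)$, an inward boundary condition on a cone, and the *conic condition* $\partial_zv\le -c/(1-t)$ throughout that cone.

The conic condition constrains a derivative at every point, whereas training controls only a mean square of function values. Fields with arbitrarily small loss can violate it. The link between training and recovery is argued informally in [2, Appendix D.4], and a high-probability relaxation is proposed without proof in [2, Appendix D.5].

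***What can take the place of pointwise contraction?*** We use the fact that Q-values are ordered. All but a bounded number of Euler steps are increasing maps. A late iterate is therefore monotone in the initial noise and in any constant added to the velocity. A small loss confines this iterate to a short interval, and a monotone function with a short range has small difference quotients at most points.

**Results.** The table lists the resulting rates for Lipschitz constant $L/(1-t)$, $L>1$. A cone is *closed* if it narrows to a point at $t=1$. The new bounds hold with any prescribed probability below one, and each has the optimal exponent.

| Further hypotheses | Bound on $\beta_K$ | Reference |
|---|---|---|
| Boundary and conic conditions | $K^{-c}$ | [2] |
| The same, on a closed cone | $K^{-c-(1-c)^2/(L-c)}$ | Theorem 4.2 |
| Only the boundary condition, on a closed cone | $K^{-(1+2L-L^2)/(2L)}$ | Theorem 4.2 |
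| The same, with a random bias | $1/K$ | Theorem 4.1 |
| **Only loss $\le 1/K$** | $K^{-(1+2L-L^2)/(2L)}$ | Theorem 5.1 |
| **The same, with a random bias** | $\log K/K$ | Theorem 5.1 |

Our main contribution is Theorem 5.1, which derives recovery from the training loss and matches it with lower bounds at every loss level.

## 2 Related Work

**Flow-matching critics.** The expected-value objective comes from [1]. The definition of TTR, the cone geometry and the slice-wise model of Section 6 come from [2]. That paper also anticipates that some fields can steer trajectories through a small non-contracting set, and suggests that such fields are rare. We determine when they defeat recovery and prove a precise form of their rarity. We know of no later improvement of its TTR theorem.

**Stability of learned flows.** Standard error bounds for flow matching use Grönwall's inequality [3, 4] or an integrable one-sided Lipschitz bound [5]. With only the Lipschitz bound $L/(1-t)$, this approach gives $\beta_K=O(K^L)$. Other work shows that a small training error can coexist with divergent Euler moments [6] or with trajectories herded into a small ball [7]. Cont [8] discusses the role of compression bounds in sampler stability. Our bounds allow both compression and expansion to grow polynomially in $K$.

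**Related ideas outside RL.** Crippa and De Lellis [9] used maximal functions to prove Lipschitz estimates for flows off a small set. Averaging over a monotone parameter underlies Wegner's estimate [10] and Struwe's monotonicity trick [11]. Testing genericity along a line of perturbations follows the notion of prevalence [12]. Our proofs adapt these ideas to Euler trajectories in a narrowing cone.

## 3 Preliminaries, Notation, and Setup

Fix a state-action pair and drop it from the notation. The initial noise is $z\sim\mathrm{Unif}[l,u]$, and we choose units so that $u-l=1$. Let $t_k=k/K$. We label step $k$ by $m=K-k$, the number of steps that remain, so $1-t_k=m/K$. For $\xi\in\mathbb R^K$, define
$$\psi^0(z;\xi)=z,\qquad \psi^{k+1}=\psi^k+\tfrac1K\big(v(\psi^k,t_k)+\xi_k\big).$$
A scalar in place of $\xi$ denotes a constant sequence, and $\|\xi\|=\max_k|\xi_k|$.

**Definition 3.1 (Stability factor).** For a tolerance $\rho>0$ and a *bias* $b\in\mathbb R$, let
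$$\beta_K(z,b)=\sup_{0<\|\xi\|\le\rho}\frac{|\psi^K(z;b+\xi)-\psi^K(z;b)|}{\|\xi\|},\qquad \beta_K(z)=\beta_K(z,0).$$

Thus $\beta_K(z)$ is the factor of [2, Definition 5.1] at noise $z$, and $\beta_K(z,b)$ is that factor for the field $v+b$. The perturbation may be chosen with knowledge of $z$ and $b$. Perturbing only the last step shows that $\beta_K\ge1/K$ for every field. A *random bias* is $b\sim\mathrm{Unif}[-\rho,\rho]$, independent of $z$.

**Assumption 3.2 (Slope bounds).** The field is $C^1$ in $z$. For some $A>0$ and $B\ge-A$, at every grid time and every $z\in\mathbb R$,
$$-\frac{A}{1-t}\le\partial_zv(z,t)\le\frac{B}{1-t}.$$

A Lipschitz bound alone corresponds to $A=B=L$. Adding the conic condition gives $A=L$ and $B=-c$. In [2] these bounds are imposed on the cone, for trajectories that stay inside it. Extending the field affinely outside the cone reduces that setting to ours.

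**Training loss.** For a TD target $y$, the `floq` loss on the integration grid is
$$\mathcal L_K(v)=\frac1K\sum_{k=0}^{K-1}\mathbb E_z\Big[\big(v((1-t_k)z+t_ky,\,t_k)-(y-z)\big)^2\Big].$$

When $A>1$ and $B>-1$, we write
$$\kappa=\frac{1+B}{A+B}\in(0,1),\qquad \nu=\kappa(1+B)-B=\frac{1+2B-AB}{A+B}.$$

**Our goal** is to bound $\beta_K$ when $B$ may be positive. Confining all outputs to a short interval does not suffice, because Definition 3.1 requires an error proportional to $\|\xi\|$ at every scale.

## 4 Is the Conic Condition Needed for Recovery?

We first keep the geometry of [2]. The cone has slices $[(1-t)l+tl_1,\ (1-t)u+tu_1]$ and terminal width $w=u_1-l_1\in[0,1)$.

The *boundary condition with margin* $\delta_g>0$ requires, at each grid time, that $v\ge l_1-l+\delta_g$ at the lower endpoint of the slice and $v\le u_1-u-\delta_g$ at the upper endpoint. This follows from [2, Assumption D.2], which imposes the inequalities on strips along the boundary.

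For $0<c<1$, we call a field *$(c,\delta)$-conic* if $\partial_zv\le-c/(1-t)$ on all but a fraction $\delta$ of each slice.

**Theorem 4.1 (Recovery from the width of the cone).** Suppose that Assumption 3.2 and the boundary condition hold. Set $\rho=\delta_g/2$ and $\omega=w+1/K$. If the field is $(c,\delta)$-conic, one may instead take $\omega=\min\{w+1/K,\ K^{-c}+\delta\}$. There is a constant $C$, depending only on $A,B,\delta_g$ and $c$, such that the following hold for all $p\in(0,1)$.

1. **(Given field.)** For every $z$, $\beta_K(z)\le\frac CK\sum_{m=1}^Km^B$. With probability at least $1-p$ over $z$,
$$\beta_K(z)\le\frac CK\Big(1+\sum_{m=1}^K\min\Big\{m^B,\ \frac\omega p\Big(\frac Km\Big)^A\Big\}\Big).$$
2. **(Random bias.)** For every $z\in[l,u]$, with probability at least $1-p$ over $b$,
$$\beta_K(z,b)\le C\omega/p.$$

With $B=-c$, the first bound in part 1 is the $O(K^{-c})$ theorem of [2]. The second bound gives the exact exponent on a closed cone.

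**Theorem 4.2 (Sharp exponent).** Let $A>1$, $B>-1$ and $w=0$.

1. Under the hypotheses of Theorem 4.1, $\mathbb E_z\,\beta_K(z)\le CK^{-\nu}$.
2. Let $\delta\in(0,1)$, and let $\zeta_K\to0$ be any positive sequence. There is a single smooth field on $\mathbb R\times[0,1)$ that, for every $K$, satisfies Assumption 3.2 and the boundary condition with margin $(A-1)/8$, and is $(c,\delta)$-conic for every $c<1$. For infinitely many $K$, this field has
$$\inf_{z\in[l,u]}\beta_K(z)\ge\zeta_KK^{-\nu}.$$

**Theorem interpretation.** Under the conic condition, $\nu=c+(1-c)^2/(L-c)$, which is strictly larger than $c$. Without it, $\nu=(1+2L-L^2)/(2L)$, which is positive exactly when $L<1+\sqrt2$.

Above this threshold, one fixed field can have $\limsup_K\beta_K(z)=\infty$ for every $z\in[l,u]$, while satisfying the conic inequality on 99% of every slice. It first compresses all trajectories into a thin tube and then expands the tube. Theorem 4.1(2) shows that this behavior is fragile: for each $K$ and $z$, most small shifts of the field attain the best possible order $1/K$.

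**Relaxing the boundary condition.** Suppose that the boundary inequalities fail on at most a fraction $\delta'$ of each strip, at each time, where the strips have width $\varepsilon_g(1-t)$. The Lipschitz bound then gives them at the endpoints with margin $\delta_g-L\varepsilon_g\delta'$. Our upper bounds apply whenever this is positive.

On closed cones, this settles the slice-by-slice form of the extension proposed in [2, Appendix D.5]. The proposed polynomial bound holds for all fields if and only if $L<1+\sqrt2$. After a random bias it holds for every $L$, with exponent $1$. For $w>0$, our random-bias bound retains an additive term of order $\min\{w,\delta\}$.

> **Takeaway: A narrow cone can replace pointwise contraction.** On a closed cone, every field recovers if $L<1+\sqrt2$, and a randomly shifted field recovers for every $L$.

## 5 A Small Training Loss Yields Test-Time Recovery

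We now drop the boundary condition as well. The exact field $(y-z)/(1-t)$ has slope $-1/(1-t)$, so the range $A>1$, $B>-1$ allows slope errors in both directions.

**Theorem 5.1 (Main result).** Fix $A>1$, $B>-1$ and $p\in(0,1)$. There is a constant $C=C(A,B,p)$ with the following property. For $K\ge1$ and $\varepsilon\in(0,1]$, put
$$\lambda=\max\{\varepsilon^2,1/K\},\qquad \rho=\frac{p}{16\log(e/\lambda)}.$$
Let $v$ satisfy Assumption 3.2 and $\mathcal L_K(v)\le\varepsilon^2$.

1. **(Given field.)** With probability at least $1-p$ over $z$,
$$\beta_K(z)\le C\,K^B\lambda^{(1+B)^2/(A+B)}.$$
2. **(Random bias.)** With probability at least $1-p$ over $(z,b)$,
$$\beta_K(z,b)\le C\,K^B\lambda^{1+B}\log(e/\lambda),$$
and the bias changes the output by at most $CK^B\lambda^{1+B}$.
3. **(Optimality.)** For each of the two bounds on $\beta_K$, and for all $K$ and $\varepsilon$, some field satisfying the hypotheses obeys the reverse inequality, with $1/C$ in place of $C$, with probability at least $1-p$.

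The upper bounds also hold when $y$ is random and independent of $z$, and the loss is averaged over $y$. Indeed, some value of $y$ then has loss at most the average.

**Theorem interpretation.** While $K\le\varepsilon^{-2}$, the two rates are $K^{-\nu}$ and $\log(eK)/K$, and the bias moves the output by only $O(1/K)$. The second rate is faster than $K^{-c}$ for every $c<1$, although no contraction is assumed. By part 3, the threshold $1+\sqrt2$ for an unshifted field persists at arbitrarily small positive loss.

When $B>0$ and $K>\varepsilon^{-2}$, both rates grow like $K^B$. The loss can then conceal about $K\varepsilon^2$ expanding steps at the end of the trajectory. With a random bias, the worst-case factor is therefore smallest at $K\asymp\varepsilon^{-2}$, where it has order $\varepsilon^2\log(e/\varepsilon^2)$.

> **Takeaway: Dense supervision certifies recovery for about $1/\text{loss}$ steps.** A Lipschitz bound and one random scalar suffice. Further steps can amplify errors.

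## 6 Recovery Lets Frozen Features Track a Rescaled Target

Theorem 6.1 of [2] shows that a critic with frozen features can change its prediction through its gain parameters. It does not identify the prediction that training produces. Our damping estimates identify it when the features were fitted exactly to an earlier target.

Let $X$ be the input and $y_0(X)$ a square-integrable old target, possibly nonlinear in $X$. Slice $k$ uses the velocity
$$v(\psi,t_k\mid X)=g_k\psi+\frac{y_0(X)}{1-t_k}.$$
It has zero loss for $y_0$ when $g_k=-1/(1-t_k)$. Freeze the second term, and train each gain $g_k$ by gradient flow on its slice loss for a new square-integrable target $y$. The noise is independent of $(X,y)$, with mean zero and variance $\sigma^2>0$.

**Theorem 6.1 (Limit of gain training).** Suppose that $q=\mathbb E[y^2]>0$ and $\mu=\mathbb E[y\,y_0]/q>0$. From any initialization, the gains converge exponentially at rate at least $2q\sigma^2/(q+\sigma^2)$. The limiting mean prediction is $a_Ky_0(X)$, where
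$$|a_K-1/\mu|\le\frac{C(q,\sigma,\mu)}{K^2}\sum_{m=1}^Km^{1-\mu}.$$
This is $O(K^{-\min\{\mu,2\}})$, with an extra factor $\log K$ when $\mu=2$.

> **Takeaway: Gain training corrects the scale of the target.** If $y$ is any positive multiple of $y_0$, then $y=y_0/\mu$, so the prediction error vanishes as $K\to\infty$ with all features frozen.

## 7 Discussion and Perspectives on Future Work

For scalar critics, recovery follows from confinement and order, and the flow-matching loss supplies the confinement. The random bias can be implemented by shifting the last-layer bias of the velocity network at inference.

**Limitations and future work.** We assume slope bounds and do not prove that training maintains them. The loss is measured on the integration grid, since a time average cannot constrain grid values without regularity in $t$. The lower bounds use constructed fields and small perturbations, and we have not tested whether trained critics resemble them. The proofs rely on the order of the real line, so vector-valued critics remain open.

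# Appendices

Constants denoted by $C$, or implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the parameters allowed in the statement being proved. Put $m_0=\lceil A\rceil$.

## A Upper Bounds for Test-Time Recovery

### A.1 Basic Estimates

Let $\theta\in\mathbb R$, and let $1\le i\le j$ be integers with $1+\theta/m>0$ for all $m>i$. Since $\log(1+\theta/m)=\theta/m+O_\theta(m^{-2})$,
$$\prod_{m=i+1}^j(1+\theta/m)\asymp(j/i)^\theta,\tag{1}$$
with constants depending only on $\theta$.

The step map $F_k(x)=x+v(x,t_k)/K$ has slopes in $[1-A/m,\ 1+B/m]$. For $m>m_0$, it is an increasing bijection of $\mathbb R$ with Lipschitz constant at most $1+B/m$. Hence, for $k\le K-m_0$, the iterate $\psi^k(z;\xi)$ is nondecreasing in $z$ and in each coordinate of $\xi$.

The last $m_0$ steps need not be monotone, but their Lipschitz constants are bounded. Consider two trajectories whose perturbation sequences differ by at most $a$ in each coordinate, and let $\Delta_k$ be their difference. Unrolling the last $J$ steps and using (1) gives
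$$|\Delta_K|\le CJ^B|\Delta_{K-J}|+\frac{Ca}K\sum_{m=1}^Jm^B\qquad(1\le J\le K).\tag{2}$$
The case $J=K$ is the argument of [2], and it yields
$$\beta_K(z,b)\le\frac CK\sum_{m=1}^Km^B\qquad\text{for all }z,b.\tag{3}$$

We also use the following classical consequence of the rising sun lemma [13].

**Maximal inequality.** Let $G:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with $\sup G-\inf G\le\omega$, and let $\Lambda>0$. For all $x$ outside a set of measure at most $2\omega/\Lambda$, one has $|G(x')-G(x)|\le\Lambda|x'-x|$ for every $x'\in\mathbb R$.

### A.2 Trajectory Containment

**Lemma A.1 (Containment from the boundary condition).** Under the hypotheses of Theorem 4.1, let $K\ge m_0$. For $z\in[l,u]$, $\|\xi\|\le\delta_g$ and $k\le K-m_0$, the iterate $\psi^k(z;\xi)$ lies in the slice at time $t_k$. At $k=K-m_0$, all these iterates lie in an interval of length $C\omega$.

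*Proof.* Let $\ell_k$ be the lower endpoint of the slice. If $\psi^k\ge\ell_k$ and $m>m_0$, monotonicity gives
$$\psi^{k+1}\ge F_k(\ell_k)-\delta_g/K\ge\ell_k+(l_1-l)/K=\ell_{k+1}.$$
The upper endpoint is treated in the same way. The slice at $k=K-m_0$ has length at most $w+m_0/K$.

Now suppose that the field is $(c,\delta)$-conic. All the iterates at step $k$ lie in $[\psi^k(l;-\delta_g),\ \psi^k(u;\delta_g)]$. Let $D_k$ be the length of this interval. The interval is contained in a slice of length at most one, so the conic inequality fails on a subset of measure at most $\delta$. Integrating $F_k'$ gives
$$D_{k+1}\le(1-c/m)D_k+(|B|+c)\delta/m+2\delta_g/K.$$
With $D_*=(|B|+c)\delta/c$, this reads $D_{k+1}-D_*\le(1-c/m)(D_k-D_*)+2\delta_g/K$. By (1),
$$D_{K-m_0}\le D_*+CK^{-c}+\frac CK\sum_{m=1}^Km^{-c}\lesssim\delta+K^{-c}.\qquad\square$$

To use the loss, write $\psi^k=(1-t_k)x_k+t_ky$ for $k<K$, and define the residual
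$$r_m(x)=v((1-t_k)x+t_ky,\,t_k)-(y-x).$$
Substitution into the Euler update gives
$$x_{k+1}=x_k+\frac{r_m(x_k)+\xi_k}{m-1}\quad(m\ge2),\qquad \psi^K=y+\frac{r_1(x_{K-1})+\xi_{K-1}}K.\tag{4}$$
Assumption 3.2 is equivalent to $r_m'\in[1-A,\ 1+B]$. Moreover $K\mathcal L_K=\sum_mE_m$, where $E_m=\int_l^ur_m^2$.

**Lemma A.2 (Containment from the loss).** Under the hypotheses of Theorem 5.1, there is $C_1=C_1(A,B,p)\ge m_0$ with the following property. Suppose that $M=\lceil C_1K\lambda\rceil<K$. Then all iterates $\psi^{K-M}(z;\xi)$ with $z\in[l+p/4,\ u-p/4]$ and $\|\xi\|\le2\rho$ lie in an interval of length $M/K$.

*Proof.* Let $S_m=\max_{[l,u]}|r_m|$. The residual is $(A+B)$-Lipschitz. Therefore $|r_m|\ge S_m/2$ on a subinterval of $[l,u]$ of length at least $\min\{1,\ S_m/(2(A+B))\}$. It follows that $S_m\lesssim E_m^{1/3}+E_m^{1/2}$.

Hölder's inequality and $\sum_mE_m\le K\varepsilon^2$ give
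$$\sum_{m>M}\frac{S_m}{m-1}\lesssim(K\varepsilon^2)^{1/3}\Big(\sum_{j\ge M}j^{-3/2}\Big)^{2/3}+(K\varepsilon^2)^{1/2}\Big(\sum_{j\ge M}j^{-2}\Big)^{1/2}\lesssim C_1^{-1/3}.$$
Choose $C_1$ so that the left side is at most $p/8$. The perturbations contribute at most
$$2\rho\sum_{j=M}^{K-1}\frac1j\le2\rho\big(1+\log(K/M)\big)\le2\rho\log(e/\lambda)=p/8.$$
Induction in (4) now shows that $|x_k-z|\le p/4$, and hence $x_k\in[l,u]$, for all $k\le K-M$. Since $1-t_{K-M}=M/K$, the claim follows. $\square$

### A.3 From Containment to Recovery

**Lemma A.3.** Suppose that Assumption 3.2 holds and that $m_0\le M\le K$. Let $I\subseteq[l,u]$ be an interval. Suppose that all iterates $\psi^{K-M}(z;\xi)$ with $z\in I$ and $\|\xi\|\le2\rho$ lie in an interval $H$ of length $\omega>0$. The following hold for $p\in(0,1)$, with $C=C(A,B)$.

1. For $z\in I$ outside a set of measure at most $p$, and for every integer $J\in[M,K]$,
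$$\beta_K(z)\le\frac CK\Big(\sum_{m\le J}m^B+\frac{\omega M^B}p\sum_{J<m\le K}(K/m)^A\Big).$$
2. For every $z\in I$, with probability at least $1-p$ over $b$,
$$\beta_K(z,b)\le\frac CK\sum_{m\le M}m^B+\frac{C\omega M^B}{p\rho}.$$

*Proof.* Put $n=K-M$.

**Given field.** We convert early perturbations into a change of initial noise. For $k\le n$, the map $\Phi_k=\psi^k(\,\cdot\,;0)$ is an increasing bijection of $\mathbb R$. By (1), its slope is $\gtrsim((K-k)/K)^A$.

Let $G$ be $\Phi_n$ clipped to $H$. Apply the maximal inequality with $\Lambda=2\omega/p$, and fix $z\in I$ outside the exceptional set.

Let $\|\xi\|=a\le\rho$, and obtain $\xi'$ from $\xi$ by setting its last $J$ coordinates to zero. Define $z_k=\Phi_k^{-1}(\psi^k(z;\xi'))$ for $k\le n$. Then $z_0=z$ and
$$\Phi_{k+1}(z_{k+1})-\Phi_{k+1}(z_k)=\xi_k'/K.$$
The lower bound on the slope, together with $m-1\ge m/2$, gives
$$|z_n-z|\le\frac{Ca}K\sum_{J<m\le K}(K/m)^A.$$
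Both $\Phi_n(z_n)=\psi^n(z;\xi')$ and $\Phi_n(z)$ lie in $H$, even if $z_n\notin I$. Hence
$$|\psi^n(z;\xi')-\psi^n(z;0)|=|G(z_n)-G(z)|\le\frac{2\omega}p|z_n-z|.$$
By (2), the last $M$ steps multiply this difference by at most $CM^B$. Also by (2), $|\psi^K(z;\xi)-\psi^K(z;\xi')|\le\frac{Ca}K\sum_{m\le J}m^B$. Adding the two contributions proves part 1.

**Random bias.** Fix $z\in I$. The function $G(b)=\psi^n(z;b)$ is nondecreasing on $[-2\rho,2\rho]$ and takes values in $H$. Extend it by constants and apply the maximal inequality with $\Lambda=\omega/(p\rho)$. The exceptional biases have probability at most $p$.

For any other $b\in[-\rho,\rho]$, and $\|\xi\|=a\le\rho$, monotonicity gives
$$G(b)-\Lambda a\le G(b-a)\le\psi^n(z;b+\xi)\le G(b+a)\le G(b)+\Lambda a.$$
Now apply (2) with $J=M$. $\square$

### A.4 Main Results

*Proof of Theorem 4.1.* The deterministic bound is (3), which also settles all claims when $K<m_0$. Otherwise, Lemma A.1 lets us apply Lemma A.3 with $I=[l,u]$, $M=m_0$ and width $C\omega$. Part 2 follows because $\omega\ge1/K$.

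For part 1, the ratio $m^B/(K/m)^A$ is nondecreasing in $m$. Let $J$ be the largest $m\in[m_0,K]$ with $m^B\le(\omega/p)(K/m)^A$, or $J=m_0$ if there is none. This choice selects the smaller term for every $m>m_0$. The terms with $m\le m_0$ sum to a constant. $\square$

*Proof of Theorem 4.2(1).* Take $\omega=1/K$. The two terms in the minimum are equal at $m_*=(K^{A-1}/p)^{1/(A+B)}\ge1$. Since $B>-1$ and $A>1$, the sums below and above $m_*$ are both $O(m_*^{1+B})$. Thus, with probability at least $1-p$,
$$\beta_K(z)\le Cp^{-\kappa}K^{\kappa(A-1)-1}=Cp^{-\kappa}K^{-\nu}.$$
Integrating this quantile bound over $p\in(0,1)$ proves the claim, because $\kappa<1$. $\square$

*Proof of Theorem 5.1(1) and (2).* Let $M\asymp K\lambda$ be as in Lemma A.2. If $M\ge K$, then $\lambda\asymp1$, and (3) proves all claims. Otherwise apply Lemma A.3 with $I=[l+p/4,\ u-p/4]$, width $M/K$ and failure probability $p/2$. The event $z\notin I$ has probability $p/2$.

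For part 1, take $J=\lceil K(M/K)^\kappa\rceil\in[M,K]$. Then
$$\beta_K(z)\lesssim\frac{J^{1+B}}K+\frac{M^{1+B}}K\Big(\frac KJ\Big)^{A-1}\lesssim K^B\lambda^{\kappa(1+B)},$$
where we used $1+B-\kappa(A-1)=\kappa(1+B)$.

For part 2, Lemma A.3 gives $\beta_K(z,b)\lesssim M^{1+B}/(K\rho)\asymp K^B\lambda^{1+B}\log(e/\lambda)$. Finally, for $z\in I$, the trajectories with biases $b$ and $0$ differ by at most $M/K$ at step $K-M$. By (2), their outputs differ by $O(M^{1+B}/K)$. $\square$

## B Lower Bounds for Test-Time Recovery

Take $[l,u]=[-\frac12,\frac12]$ and $y=l_1=u_1=0$. The factor $\beta_K$ dominates the absolute derivative of the output in any direction $\xi$ with $\|\xi\|=1$. In particular, suppose that each of the last $J$ steps has slope $1+B/m$ along the unperturbed trajectory. Perturbing these steps equally and using (1) gives
$$\beta_K(z)\ge\frac1K\sum_{m=1}^J\prod_{i=1}^{m-1}(1+B/i)\gtrsim\frac{J^{1+B}}K.\tag{5}$$

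### B.1 One Field for Infinitely Many Step Counts

*Proof of Theorem 4.2(2).* Decrease $\delta$ so that $(A+B)\delta\le(A-1)/4$. Choose a smooth odd function $h$ with $h'\in[-A,B]$, such that $h'=B$ on $|x|\le\delta/4$ and $h'=-A$ on $|x|\ge\delta/2$. Write $\tau=1-t$ and $x=z/\tau$. For a smooth function $\chi:(0,1]\to[0,1]$, define
$$v(z,t)=-(1-\chi(\tau))Ax+\chi(\tau)h(x).$$

**The hypotheses hold for every $\chi$.** Assumption 3.2 is immediate. The slice is $|x|\le1/2$, and the conic inequality holds for $|x|\ge\delta/2$. Also $|h(x)+Ax|\le(A+B)\delta/2\le(A-1)/8$. Hence $v\le-\frac12-\frac{A-1}4$ whenever $x\ge\frac12-\frac{A-1}{8A}$. By symmetry, the boundary condition holds, even in the strip form of [2].

**Choice of $\chi$.** Set
$$\theta_K=\max\{\zeta_K^{1/(2+2B)},\ 1/\log(K+1)\},\qquad J(K)=\lceil\theta_KK^{1-\kappa}\rceil.$$
As $K\to\infty$, we have $J\to\infty$ and $J/K\to0$. Since $(1-\kappa)(A+B)=A-1$, we also have $J^{A+B}K^{1-A}\to0$.

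Let $K_0=1$. Choose $K_j$ inductively as a multiple of $2K_{j-1}$, so large that $J_j=J(K_j)$ satisfies
$$m_0\le J_j<\frac{K_j}{2K_{j-1}}-1,\qquad(2K_{j-1})^AJ_j^{A+B}K_j^{1-A}\le\frac1j.$$
The intervals $\big(\frac1{2K_j},\frac{J_j+1}{K_j}\big)$ are disjoint and accumulate only at zero. Take $\chi$ equal to zero outside their union and equal to one on each $[1/K_j,\ J_j/K_j]$.

**Trajectories.** Let $K=K_j$, $J=J_j$ and $K'=K/(2K_{j-1})$, and start from any $z\in[l,u]$. With $K'$ steps remaining, Lemma A.1 gives $|\psi|\le1/2$. Each step with $J<m\le K'$ multiplies $\psi$ by $1-A/m$. With $J$ steps remaining, therefore, $|\psi|\le C(J/K')^A$.

As long as $|x|\le\delta/4$, each later step multiplies $\psi$ by $1+B/m$. Up to and including a first exit from this region, with $1\le m\le J$ steps remaining,
$$|x|=\frac Km|\psi|\le C(2K_{j-1})^AJ^{A+B}K^{1-A}m^{-1-B}\le C/j.$$
For large $j$ this is less than $\delta/4$, so no exit occurs. By (5),
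$$\beta_K(z)\gtrsim\theta_K^{1+B}K^{(1-\kappa)(1+B)-1}\ge\zeta_K^{1/2}K^{-\nu}.$$
Hence $\beta_K(z)\ge\zeta_KK^{-\nu}$ for all large $j$, uniformly in $z$. $\square$

### B.2 Fields with a Prescribed Loss

*Proof of Theorem 5.1(3).* We specify each field through its residuals $r_m$. Put
$$M=\big\lfloor\min\{\tfrac12,(1+B)^{-2}\}\,K\varepsilon^2\big\rfloor,\qquad M'=\max\{M,1\}\asymp K\lambda.$$
In all constructions, $r_m(x)=(1+B)x$ for $m\le M$. These steps have slope $1+B/m$ everywhere and contribute at most $\varepsilon^2/12$ to the loss.

Every other residual will be zero or of the form $h(Nx)/N$, where $h$ is smooth and $1$-periodic with $h'\in[1-A,\ 1+B]$. We take the integer $N$ so large that these residuals are bounded by $\varepsilon/2$. Then Assumption 3.2 holds and $\mathcal L_K\le\varepsilon^2$.

**Random bias, $M\ge1$.** Set $r_m=0$ for $m>M$. By (4), $x_{K-M}=z+b\sum_{j=M}^{K-1}1/j$. The remaining steps are increasing in both the state and the bias. Thus, for all $z$ and $b$,
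$$\beta_K(z,b)\ge\partial_b\psi^K(z;b)\gtrsim M^B\cdot\frac MK\log\frac KM.\tag{6}$$
Since $M\le K/2$, the right side has order $K^B\lambda^{1+B}\log(e/\lambda)$.

**Random bias, $M=0$.** Here $\lambda\asymp1/K$. Set $r_m=0$ for $m\ge2$ and $r_1(x)=h(Nx)/N$. Choose $h$ to be a smoothed triangle wave with $|h'|\le\min\{A-1,\ 1+B\}$, with equality on at least a fraction $1-p$ of each period.

For every $b$, the variable $x_{K-1}=z+b\sum_{j<K}1/j$ is uniform on an interval of length one. By (4), perturbing the first $K-1$ steps equally gives
$$\beta_K(z,b)\ge\frac{|h'(Nx_{K-1})|}K\sum_{j<K}\frac1j.$$
Together with $\beta_K\ge1/K$, this shows that $\beta_K(z,b)\gtrsim\log(eK)/K$ with probability at least $1-p$.

**Given field.** Let $J_*=K(M'/K)^\kappa$, so that $J_*^{A+B}=K^{A-1}(M')^{1+B}$. We must show that $\beta_K(z)\gtrsim J_*^{1+B}/K$. Put $J=\lfloor\alpha J_*\rfloor$, where $\alpha=\alpha(A,B,p)\in(0,1)$ is chosen below.

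If $J\le\max\{M,m_0\}$, then $J_*\lesssim M'$. The claim then follows from (6) at $b=0$ when $M\ge1$, and from $\beta_K\ge1/K$ when $M=0$. Assume now that $J>\max\{M,m_0\}$.

For small $a=a(A,B)>0$, there are smooth odd $1$-periodic functions $h_\pm$, with slopes in $[1-A,\ 1+B]$, such that
$$h_-(x)=(1-A)x,\quad h_+(x)=(1+B)x\quad\text{for }|x|\le a,\qquad h_-<0\ \text{ on }(0,\tfrac12).$$
To construct them, follow the stated line up to $2a$, return linearly to zero at $1/2$, extend oddly and periodically, and round the corners. Set
$$r_m(x)=\frac{h_-(Nx)}N\quad(m>J),\qquad r_m(x)=\frac{h_+(Nx)}N\quad(M<m\le J).$$

Let $d$ be the offset of $Nx_k$ from the integer nearest to $Nz$. With probability $1-p$, initially $|d|\le(1-p)/2$. We work on this event.

*Compression.* For $m>J$, the update is $d\mapsto d+h_-(d)/(m-1)$. This map is increasing, fixes zero, and does not increase $|d|$ on $(-\frac12,\frac12)$. While $a\le|d|\le(1-p)/2$, it reduces $|d|$ by an amount $\gtrsim1/(m-1)$. Hence, for some $C_2=C_2(A,B,p)$, we have $|d|\le a$ during this phase once at most $K/C_2$ steps remain.

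From then on, each step multiplies $d$ by $(1-A/m)\,m/(m-1)$. By (1), with $J$ steps remaining,
$$|d|\le C(J/K)^{A-1}.$$
This bound is trivially true if $J>K/C_2$. Its constant does not depend on $\alpha$.

*Expansion.* For $M'<m\le J$, and while $|d|\le a$, each step multiplies $d$ by $(1+B/m)\,m/(m-1)$. Up to and including a first exit from this region, with $m\in[M',J]$ steps remaining,
$$|d|\le C(J/K)^{A-1}(J/m)^{1+B}\le C\alpha^{A+B}.$$
Choose $\alpha$ so that the right side is less than $a$. Then no exit occurs, and each of the last $J$ steps has slope $1+B/m$ along the trajectory. Since $J\asymp J_*$, inequality (5) completes the proof. $\square$

## C Analysis of Gain Training with Frozen Features

*Proof of Theorem 6.1.* Write $t=t_k$ and $\tau=1-t=m/K$. The slice loss is
$$\mathbb E\big[(g_k(\tau z+ty)+y_0/\tau-(y-z))^2\big].$$
It is quadratic in $g_k$, with leading coefficient $d_k=t^2q+\tau^2\sigma^2\ge q\sigma^2/(q+\sigma^2)$. Gradient flow therefore converges at rate $2d_k$ to
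$$g_k^*=\frac{tq-\tau\sigma^2-t\mu q/\tau}{d_k}=-\frac\mu\tau+\frac{(1-\mu)(tq-\tau\sigma^2)}{d_k}.$$

With these gains, the mean of $\psi^k$ over the noise is $a_ky_0(X)$, where $a_0=0$ and $a_{k+1}=(1+g_k^*/K)a_k+1/(K\tau)$. Put $D_k=\mu a_k-t_k$. Substitution gives $D_0=0$ and
$$D_{k+1}=\Big(1+\frac{g_k^*}K\Big)D_k+\frac{(\mu-1)\sigma^2\tau}{Kd_k}.$$
The forcing term is $O(m/K^2)$. For $m>2\mu$, we have $|1+g_k^*/K|\le(1-\mu/m)(1+C/K)$, and the finitely many other factors are bounded. By (1), the forcing at step $m$ is therefore multiplied by $O(m^{-\mu})$ before it reaches the output. Summing over $m$ gives
$$|\mu a_K-1|=|D_K|\le\frac C{K^2}\sum_{m=1}^Km^{1-\mu}.\qquad\square$$
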